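# Hidden Markov Models with pair emissions for projected metastable dynamics: accuracy beyond all orders in the timescale separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noé, Wu, Prinz and Plattner showed that a reversible Markov process observed on discrete clusters is a Hidden Markov Model (HMM) if it is ideally metastable: its fast modes vanish, its transition regions are empty, and its slow eigenfunctions are piecewise constant. Here we drop these idealizations, and also reversibility. We assume a stationary process with $m$ slow modes that change on a timescale $t_{\rm slow}$, while all other modes decay in $L^2$ on a timescale $t_{\rm fast}$. For a lag time $\tau$, let $R=\min(\tau,t_{\rm slow})/t_{\rm fast}$. We construct an $m$-state HMM whose outputs depend on two consecutive hidden states. On any $n$ clusters, it reproduces the law of $N$ steps up to a total variation error $CN\sqrt{mn}\,e^{-c(\sqrt R+R/m)}$, with universal constants. Reversible model systems show that exponential decay in $R$ is the best possible order for fixed $m$, that no exponential rate holds for all $m$ at once, and that an ordinary HMM can need $m(m+1)/2$ states to do better than order $1/R$.

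---

The slow kinetics of a biomolecule consist largely of rare transitions between long-lived conformations. Markov state models describe these transitions by a Markov chain on clusters of configurations [1, 2]. Their accuracy depends on how well the clusters resolve the slow coordinates, because a projection of a Markov process is in general not Markovian.

Noé, Wu, Prinz and Plattner [3] therefore proposed to model the projection itself, as a Projected Markov Model (PMM). Their main theorem identifies a PMM with an $m$-state HMM. It requires a reversible process with exactly $m$ nonzero eigenvalues, whose eigenfunctions are constant on $m$ sets that carry all the probability. They point out that no classical physical system meets these conditions, and they give no error bound for systems that nearly do.

Later work has offered either high accuracy or valid probabilities. Wu, Prinz and Noé [4] showed that a PMM of finite rank is exactly an observable operator model [5]. Such a model has signed parameters and need not contain a hidden Markov chain. Reductions with valid probabilities go back to the observation of Davies [6] that a spectral gap forces the slow eigenfunctions to be nearly piecewise constant; see also [7]. The most general results we know concern propagators that are idempotent up to a defect $\eta$. Kitaev [8] factors them with error $O(\eta)$ and universal constants. Li, Lin and Ragone [9] obtain reduced models with exact recovery and errors $O(\eta^{1/3})$ or $O(\eta^{1/2})$ for bounded $m$. These two works use a worst-case norm and include quantum dynamics, which we do not treat. However, their bounds are powers of $\eta$, and $\eta$ is at least of order $\tau/t_{\rm slow}$ for a reversible process with $\tau\le t_{\rm slow}$. Other approaches assume small-noise asymptotics [10], let the number of hidden states grow with the accuracy [11], or couple the process to a finite chain without making the observations conditionally independent [12].

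Here, we show that valid probabilities are compatible with an error smaller than every power of the timescale ratio, using only $m$ hidden states. The model of [3] needs one change: the hidden states are placed between the observations, so that each output depends on two of them. We also prove that an ordinary HMM with $m$ states cannot reach this accuracy, and that positivity has a cost which grows with $m$.

## I. Projected Markov Models with a finite timescale separation

Let $\{z_t\}_{t\ge0}$ be a stationary Markov process with distribution $\mu$ on a standard Borel space $\Omega$. Its transition operators $P_tf(z)=\mathbb E[f(z_t)\mid z_0=z]$ act on $L^2(\mu)$. Unmarked norms are $L^2$ or Euclidean norms and the associated operator norms. Unmarked integrals are with respect to $\mu$.

*Definition: The process has **$m$ slow modes with timescales $t_{\rm slow},t_{\rm fast}$** if there is a bounded projection $\Pi$ of rank $m\ge1$, commuting with all $P_t$, such that*
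$$
\|P_t\Pi-\Pi\|\le t/t_{\rm slow}\quad(t\ge0),\qquad \|P_{t_{\rm fast}}(I-\Pi)\|\le e^{-1}.\tag{1}
$$

Consider a reversible process with slowest relaxation rates $0=\kappa_1\le\dots\le\kappa_m$, whose remaining spectrum starts at $\kappa_{m+1}>0$, and put $t_i=1/\kappa_i$. Then (1) holds for the spectral projection, with $t_{\rm slow}=t_m$ and $t_{\rm fast}=t_{m+1}$. We always make this choice in the reversible case.

We partition $\Omega$ into clusters $S_1,\dots,S_n$ and record the index $y_k$ of the cluster containing $z_{k\tau}$. The separation available at lag time $\tau$ is
$$
R=\frac{\min(\tau,t_{\rm slow})}{t_{\rm fast}}.
$$
The *$N$-step error* of a model is the total variation distance between its law of $(y_0,\dots,y_N)$ and the true law.

## II. Approximating PMMs by HMMs with pair emissions

In an *ordinary HMM*, the outputs are independent given a hidden Markov chain $\{h_k\}$, and the law of $y_k$ depends on $h_k$. In a *pair HMM*, also known as an edge-emitting or Mealy HMM, it depends on $(h_k,h_{k+1})$. An $m$-state pair HMM is thus an ordinary HMM with at most $m^2$ states.

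Our models are built from *memberships*. These are nonnegative functions $M_1,\dots,M_m$ and $M'_1,\dots,M'_m$ with
$$
\sum_iM_i=\sum_iM_i'=1,\qquad \int M_i=\int M_i'=\tilde\pi_i>0.
$$
They define a hidden transition matrix with stationary distribution $\tilde\pi$, and output probabilities:
$$
\widetilde T_{ij}=\frac{\langle M_i',M_j\rangle}{\tilde\pi_i},\qquad
\chi_{ij}(y)=\frac{\int_{S_y}M_i'M_j}{\langle M_i',M_j\rangle}.\tag{2}
$$
The hidden chain starts in $\tilde\pi$. Pairs with $\widetilde T_{ij}=0$ never occur. The main result, proved in Appendix A, is the following.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let a stationary Markov process satisfy (1), let $\tau>0$, and put*
$$
\varepsilon=C\exp\big[-c\big(\sqrt R+R/m\big)\big].
$$
*Then there are memberships such that, for every partition into $n$ clusters and every $N\ge1$, the $m$-state pair HMM (2) has $N$-step error at most $N\sqrt{mn}\,\varepsilon$.*

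*If the process is reversible, one can take $M_i'=M_i$. The hidden chain is then reversible, and its eigenvalues, in decreasing order, satisfy*
$$
|\tilde\lambda_i-e^{-\tau/t_i}|\le\varepsilon/\min_j\tilde\pi_j,\qquad i=1,\dots,m.
$$

Nothing is assumed about transition regions, the shape of the eigenfunctions, or the quality of the clusters. For fixed $m$, the quantity $\varepsilon$ is exponentially small in $R$. Uniformly in $m$, it decays faster than every power of $1/R$.

The proof also gives an exact statement for the finite-rank processes of [3]. Suppose a reversible chain has eigenvalues $1,\lambda_2,\dots,\lambda_m\ge1-\delta_0$ and all others zero, where $\delta_0$ is a universal constant. Then, at a lag of $O(m)$ steps, it is exactly an $m$-state pair HMM, whether or not its eigenfunctions are piecewise constant.

## III. Quantitative consequences

The model (2) reproduces the equilibrium probabilities of the clusters exactly, since $\sum_{ij}M_i'M_j=1$.

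In the reversible case, put $\bar\chi_{iy}=\tilde\pi_i^{-1}\int_{S_y}M_i$. This is the law of $y_0$ given $h_1=i$, and also the law of $y_k$ given $h_k=i$. The correlation matrices of the model are therefore
$$
\mathbf C(k\tau)=\bar\chi^{\top}\operatorname{diag}(\tilde\pi)\,\widetilde T^{\,k-1}\,\bar\chi,\qquad k\ge1.
$$
This is the formula of [3] with exponent $k-1$ in place of $k$. The argument in [3] that output distributions must not overlap relies on the exponent $k$, so it does not apply here.

Theorem 1 also bounds the lag time needed for a prescribed $N$-step error $\Delta<1$. With $\Lambda=\ln(2N\sqrt{mn}/\Delta)$ and a universal $C'$, it suffices that
$$
\min(\tau,t_{\rm slow})\ge C'\,t_{\rm fast}\,\min(m\Lambda,\Lambda^2).
$$
This controls every statistic of the observed trajectory, including dwell times and multi-time correlations. At $\tau=t_{\rm slow}$ and fixed $m,n$, the number of slow relaxation times covered is exponential in $t_{\rm slow}/t_{\rm fast}$.

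## IV. Model systems

Two families of model systems, analyzed in Appendix B, mark the limits of such a result. Both consist of finite, ergodic, reversible chains in continuous time. Every state is its own cluster, and $\tau=1\le t_m$, so that $R=\kappa_{m+1}$.

**Theorem 2.** *(a) For every $m\ge2$ there are $c_m>0$ and such a family, with $n=m(m+1)/2$ and $R\to\infty$, for which:*

1. *every ordinary HMM with fewer than $m(m+1)/2$ states has 2-step error at least $c_m/R$;*
2. *every pair HMM with fewer than $m$ states has 1-step error at least $c_m$;*
3. *every pair HMM with $m$ states has 1-step error at least $c_me^{-R}/R$.*

*(b) For every $\zeta>0$ there are an integer $m$ and such a family, with $n=O(R)$ and $R\to\infty$, for which every $m$-state pair HMM has 1-step error at least $e^{-\zeta R}$.*

In the first family, each pair of wells is joined by a short-lived transition state. An observation of that state is informative about the past and the future together, and an ordinary HMM needs an extra hidden state for it. For fixed $m\ge2$, part (a) shows that Theorem 1 has the optimal number of states and the optimal order of the exponent. It also shows that the number of ordinary hidden states required for exponential accuracy lies between $m(m+1)/2$ and $m^2$ in the worst case.

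In the second family, some transitions take a small fixed fraction of the lag time. Deleting the fast modes from $P_1$ gives a signed rank-$m$ model with 1-step error at most $\sqrt n\,e^{-R}$. Part (b) shows that nonnegative models cannot match this. In particular, the term $R/m$ in Theorem 1 cannot be replaced by $R$, even if $C$ may depend on $m$.

## V. Conclusions

A timescale separation alone justifies describing projected stationary dynamics by an HMM. With pair emissions, $m$ hidden states give an error that is exponentially small in $R$ for fixed $m$. The ordinary $m$-state HMM of [3] can have an error of order $1/R$ or more.

The result is an approximation theorem for equilibrium trajectories, and it does not address estimation from finite data. The bound stops improving once $\tau$ exceeds $t_{\rm slow}$. The optimal dependence on $m$ remains open: the best $\varepsilon$ valid for all $m$ is at most $Ce^{-c\sqrt R}$, but it is not exponentially small in $R$.

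## Appendix A: Proof that a process with $m$ slow modes is close to an $m$-state pair HMM

Let $K$ be a transition operator with stationary distribution $\mu$. Let $\Pi$ be a rank-$m$ projection commuting with $K$, with
$$
\|K-\Pi\|\le\delta_0\le1.\tag{A1}
$$
Put $\varrho=\|K(I-\Pi)\|=\|(K-\Pi)(I-\Pi)\|\le3\delta_0$. We write $(a\otimes b)f=a\langle b,f\rangle$. Inequalities between matrices are entrywise. All implied constants in this appendix are universal.

The proof has five steps:

1. Condition (A1) yields $m$ metastable sets.
2. Their quasi-stationary densities give correlation matrices whose off-diagonal entries grow with the lag.
3. This growth makes a certain matrix product nonnegative, although it contains inverses.
4. That product yields a nonnegative factorization of $P_\tau$, up to a small error.
5. Such a factorization yields a pair HMM.

Steps 2 and 3 are the core of the argument.

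### A.1 An almost idempotent propagator has $m$ metastable sets

This step adapts known graph partitioning arguments. Smoothing and thresholding are used by Kun [13]. The cut minimization follows Oveis Gharan and Trevisan [14], in the form given by Li [15].

**Lemma 1.** *For every $\eta>0$ there is $\delta_0>0$, independent of $m$, such that (A1) implies the following. There are disjoint sets $A_1,\dots,A_m$ of positive measure for which the isometry $U:\mathbb R^m\to L^2$ with columns $u_i=1_{A_i}/\sqrt{\mu(A_i)}$ satisfies $\|K-UU^*\|\le\eta$.*

*Proof.* Let $\Pi_0$ be the orthogonal projection onto $\operatorname{ran}\Pi$. Then $\|\Pi-\Pi_0\|^2=\|\Pi\|^2-1\le3\delta_0$. Both $K$ and $H=(K+K^*)/2$ are therefore within $\delta=\delta_0+\sqrt{3\delta_0}$ of $\Pi_0$, and $\|H-H^2\|\le3\delta$.

Let $q$ be the symmetric measure on $\Omega^2$ with $q(A,B)=\langle1_A,H1_B\rangle$. Put
$$
\phi(A)=\frac{q(A,A^c)}{\mu(A)},\qquad D_A(f)=\frac12\int_{A\times A}(f(x)-f(x'))^2\,dq .
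$$
Then $D(f):=D_\Omega(f)=\langle f,(I-H)f\rangle\le2\|f\|^2$. We use Cheeger's inequality [16] in its level-set form: every nonzero $w\ge0$ in $L^2(A)$ has a level set $B=\{w>t\}$, $t\ge0$, of positive measure, with
$$
q(B,A\setminus B)\le\mu(B)\sqrt{2D_A(w)}/\|w\|.\tag{A2}
$$

Fix $0<\alpha\le1/18$ with $\sqrt{7\alpha}\le\eta/2$, and take $\delta$ small in terms of $\alpha$. Suppose $B_1,\dots,B_k$ are disjoint sets of positive measure with $\phi(B_i)\le3\alpha$. Every $f=\sum c_i1_{B_i}$ satisfies $D(f)\le2\sum c_i^2q(B_i,B_i^c)\le6\alpha\|f\|^2$, and hence
$$
\|(I-\Pi_0)f\|^2\le(6\alpha+\delta)\|f\|^2.\tag{A3}
$$
Thus $k\le m$. Choose such a family with $k$ maximal. If $k=m$, the span of the indicators has the same dimension as $\operatorname{ran}\Pi_0$. Then (A3) gives $\|UU^*-\Pi_0\|\le\sqrt{7\alpha}$ for these sets, and we are done. Suppose that $k<m$.

First we improve the sets. The functions $w_i=(H1_{B_i}-\frac12)_+$ have disjoint supports. They satisfy
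$$
D(w_i)\le D(H1_{B_i})\le3\delta\mu(B_i),\qquad \int_{B_i}w_i\ge\mu(B_i)/3,
$$
so $\|w_i\|^2\ge\mu(B_i)/9$. By (A2) there are disjoint sets $B_i'$ with $\phi(B_i')\le\sqrt{54\delta}<\alpha$.

Let $A_i$ minimize $q(A,A^c)-\alpha\mu(A)$ over $A\subset B_i'$. A minimizer exists because this functional is submodular and continuous in measure: if the $j$th set of a sequence is within $2^{-j}$ of the infimum, the upper limit of the sequence attains it. The minimum is negative, so $\mu(A_i)>0$ and $\phi(A_i)<\alpha$. Comparing $A_i$ with $A_i\setminus B$ gives
$$
q(B,B^c)\le2q(B,A_i\setminus B)+\alpha\mu(B)\qquad(B\subset A_i).
$$
It follows that $q(B,A_i\setminus B)>\alpha\mu(B)$ whenever $0<\mu(B)\le\mu(A_i)/2$. Otherwise both $B$ and $A_i\setminus B$ would have $\phi\le3\alpha$, contrary to maximality. For the same reason, every subset of $Z=\Omega\setminus\bigcup A_i$ of positive measure has $\phi>3\alpha$.

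Since $k<m$, there is a unit vector $f\in\operatorname{ran}\Pi_0$ with mean zero on every $A_i$. It has $D(f)\le\delta$. On each $A_i$, apply (A2) to the positive and negative parts of $f$ minus its median. Summing gives $\|f1_{Z^c}\|^2\le2\delta/\alpha^2$. Applying (A2) to $|f|1_Z$ on $\Omega$ gives
$$
\|f1_Z\|^2\le\frac{2}{\alpha^2}D(f1_Z)\le\frac2{\alpha^2}\Big(2\delta+\frac{8\delta}{\alpha^2}\Big).
$$
For small $\delta$ these bounds contradict $\|f\|=1$. ∎

### A.2 Correlations between quasi-stationary densities grow with the lag

Quasi-stationary distributions are a standard description of metastable sets [17]. We use them to obtain an exact entrywise inequality.

**Lemma 2.** *If $\eta$ in Lemma 1 is small enough, there are maps $V,V':\mathbb R^m\to L^2$ with nonnegative columns, both within $O(\eta)$ of $U$, such that the matrices $G_k=V'^*K^kV$ satisfy*
$$
\|G_1-I\|,\ \|G_2-I\|=O(\eta),\qquad 0\le\tfrac32(G_1)_{ij}\le(G_2)_{ij}\quad(i\ne j).
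$$
*If $K=K^*$, then $V=V'$.*

*Proof.* The operator $K_i=1_{A_i}K1_{A_i}$ is within $\eta$ of the orthogonal projection $u_i\otimes u_i$. Its spectrum therefore lies within $\eta$ of $\{0,1\}$. Its Riesz projection $\Gamma_i$ for the circle of radius $1/2$ about $1$ is within $O(\eta)$ of $u_i\otimes u_i$, so it has rank one. The corresponding eigenvalue $\nu_i$ is real, because $K_i$ is real, and $\nu_i\ge1-\eta$.

Since $\Gamma_i=\lim_k(K_i/\nu_i)^k$, the functions $g_i=\Gamma_iu_i$ and $g_i'=\Gamma_i^*u_i$ are nonnegative and vanish outside $A_i$. On $A_i$ they satisfy $Kg_i=\nu_ig_i$ and $K^*g_i'=\nu_ig_i'$. Take them as the columns of $V$ and $V'$. The supports are disjoint, so $\|V-U\|$ and $\|V'-U\|$ are $O(\eta)$. This also gives the norm bounds on $G_1$ and $G_2$.

For $i\ne j$, restrict the integral of a nonnegative function to $A_i\cup A_j$:
$$
(G_2)_{ij}=\int(K^*g_i')(Kg_j)\ge\nu_i\langle g_i',Kg_j\rangle+\nu_j\langle K^*g_i',g_j\rangle=(\nu_i+\nu_j)(G_1)_{ij}.
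$$
Finally, $\nu_i+\nu_j\ge3/2$. ∎

### A.3 Growing correlations imply positivity

**Lemma 3.** *There are a universal integer $s_0\ge1$ and a universal $\eta_0>0$ with the following property. Let $G_1,G_2$ be real $m\times m$ matrices within $\eta_0$ of $I$, with $0\le\frac32(G_1)_{ij}\le(G_2)_{ij}$ for $i\neq j$. For an integer $1\le l\le m$ put*
$$
W=G_1^{-1/2}\big(G_1^{-1/2}G_2G_1^{-1/2}\big)^{s},\qquad s=s_0l,
$$
*using the principal square root. Then $\|W\|\le2^l$, and there is $W_+\ge0$ with positive diagonal and $\|W-W_+\|\le100^{-l}$. If $l=m$, one can take $W_+=W$.*

*Proof.* **Expansion in words.** Define $X$ and $Y$ by
$$
G_1=(1-\eta_0)(I+2X),\qquad G_2=(1-6\eta_0)(I+3X+Y).
$$
Then $X\ge0$. Also $Y\ge0$: off the diagonal this follows from the hypothesis, and $Y_{ii}\ge5\eta_0/(1-6\eta_0)-3\eta_0/(1-\eta_0)$. The matrix $E=X+Y$ has norm $\nu=O(\eta_0)$. Up to a scalar factor in $(0,1]$, which we may ignore,
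$$
W=Ze^{sL},\qquad Z=(I+2X)^{-1/2},\qquad L=\log\big[Z(I+3X+Y)Z\big].
$$
This gives $\|W\|\le2^l$ once $\eta_0$ is small in terms of $s_0$.

Expand $Z=\sum z_ww$ and $L=\sum\ell_ww$ over words $w$ in the noncommuting letters $X,Y$. Then
$$
z_\emptyset=1,\qquad \ell_\emptyset=0,\qquad\ell_X=\ell_Y=1,\qquad|z_w|,|\ell_w|\le8^{|w|}.
$$
The last bounds follow from the majorant series $(1-2x)^{-1/2}$ and $\log\frac{1-2x}{1-8x}$. For $\nu<1/8$ all series converge absolutely, and $W=\sum_wc_w(s)\,w$.

**Short words have positive coefficients.** Fix a word $w$ of length $p\ge1$. Let $q_j$ be its coefficient in $ZL^j$, so that $c_w(s)=\sum_jq_js^j/j!$. The real polynomial $Q_p(\xi)=\sum_jq_j\xi^j$ is monic of degree $p$. Let $Q_i$ be the corresponding polynomial for the prefix of $w$ of length $i$, with $Q_0=1$, and let $v_j$ be the suffix of length $j$. Splitting off the last factor $L$ gives
$$
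Q_p=\xi Q_{p-1}+z_w+\xi\sum_{j=2}^p\ell_{v_j}Q_{p-j}.
$$
We claim that $|Q_p|\ge\frac12|\xi||Q_{p-1}|$ for complex $|\xi|\ge B:=1024$. By induction, $|Q_{p-j}|\le(2/|\xi|)^{j-1}|Q_{p-1}|$ for $1\le j\le p$. The last two terms of the recursion therefore have total modulus at most
$$
\Big(\frac8B+\sum_{j\ge2}8^j(2/B)^{j-1}\Big)|\xi Q_{p-1}|<\frac12|\xi Q_{p-1}|.
$$
This proves the claim. Hence all zeros of $Q_p$ lie in $|\xi|\le B$.

We now use Szegő's composition theorem [18]. If the degree-$p$ polynomials $\sum q_j\xi^j$ and $\sum\binom pj\beta_j\xi^j$ have all zeros in $|\xi|\le B$ and $|\xi|\le B'$ respectively, then $\sum q_j\beta_j\xi^j$ has all zeros in $|\xi|\le BB'$.

For $\beta_j=1/j!$, the second polynomial is the Laguerre polynomial at $-\xi$. The Laguerre zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2p-1$ and off-diagonal $1,\dots,p-1$. So we can take $B'=4p$. Thus $c_w$ is a real polynomial with leading coefficient $1/p!$ and all zeros in the disc of radius $4Bp$.

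Put $s_0=2(4B+1)$ and $B_1=e(s_0+4B)$. At $s=s_0l$ we obtain
$$
c_w(s)\ge\frac{(s-4Bp)^p}{p!}\ge1\quad(p\le2l),\qquad
|c_w(s)|\le\frac{(s+4Bp)^p}{p!}\le B_1^p\quad(p>2l).
$$
Also $c_\emptyset=1$. Each word is a nonnegative matrix, and the words of length $p$ sum to $E^p$. Splitting the series after length $2l$ therefore gives $W=W_{\rm head}+W_{\rm tail}$ with
$$
W_{\rm head}\ge\sum_{p\le2l}E^p,\qquad|W_{\rm tail}|\le\sum_{p>2l}B_1^pE^p.\tag{A4}
$$
If $B_1\nu\le1/10$, the tail has norm at most $100^{-l}$. For $l<m$ we take $W_+=W_{\rm head}$.

**For $l=m$, short words dominate long ones.** Let $\omega_1,\dots,\omega_m$ be the eigenvalues of $E$, and let $p>2m$. Newton interpolation and the Cayley–Hamilton theorem give
$$
E^p=\sum_{j<m}\mathsf h_{p-j}(\omega_1,\dots,\omega_{j+1})\prod_{i\le j}(E-\omega_iI).
$$
Here $\mathsf h_{p-j}$ is the complete homogeneous symmetric polynomial, which has $\binom pj$ monomials. Expand the right side in $I,E,\dots,E^{m-1}$. The moduli of its coefficients sum to at most
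$$
\sum_{j<m}\binom pj\nu^{p-j}2^j\le3^p\nu^{p-m}\le(3\sqrt\nu)^p.
$$
Hence $E^p\le(3\sqrt\nu)^p\sum_{j<m}E^j$. If $3B_1\sqrt\nu\le1/2$, then (A4) gives $|W_{\rm tail}|\le\frac14W_{\rm head}$. So $W\ge0$, with positive diagonal. ∎

### A.4 The propagator is close to a sum of $m$ nonnegative products

Fix a universal $\delta_0$ small enough that Lemmas 1–3 apply and that the norm bounds below hold.

**Lemma 4.** *Assume (A1). Let $1\le l\le m$ and $k=2s_0l+1$. There are nonzero functions $a_i,b_i\ge0$ in $L^2$ with*
$$
\Big\|K^k-\sum_{i=1}^ma_i\otimes b_i\Big\|\le C_0^{\,l}\varrho+2^{-l}\,\mathbf 1_{l<m},
$$
*where $C_0>1$ is universal. If $K=K^*$, then $a_i=b_i$.*

*Proof.* We start from the realization formula used in spectral learning [4, 19]:
$$
\mathcal N=KV\,G_1^{-1}(G_2G_1^{-1})^{k-1}\,V'^*K.
$$
Replace $K$ by $K\Pi$ everywhere, including in $G_1$ and $G_2$, keeping $V$ and $V'$ fixed. Put $\alpha=\Pi V$, and let $\beta$ and $J$ be the restrictions of $V'^*$ and $K$ to $\operatorname{ran}\Pi$. Then $G_j$ becomes $\beta J^j\alpha$. The matrix $\beta J\alpha$ is close to $I$, so $\alpha$, $J$ and $\beta$ are invertible maps between $m$-dimensional spaces. The product becomes
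$$
J\alpha\,\big(\alpha^{-1}J^{k-2}\beta^{-1}\big)\,\beta J\Pi=K^k\Pi .
$$
Each of the $2k+1$ factors of $\mathcal N$ has norm at most $2$ before and after the replacement, and changes by $O(\varrho)$. Since $\|K^k-K^k\Pi\|\le\varrho$, it follows that $\|\mathcal N-K^k\|\le C_0^l\varrho$.

On the other hand, $\mathcal N=KV\,WW'^{\top}V'^*K$, where $W$ and $W'$ are the matrices of Lemma 3 for $(G_1,G_2)$ and $(G_1^\top,G_2^\top)$. Let $a_i$ and $b_i$ be the columns of $KVW_+$ and $K^*V'W'_+$. They are nonnegative and nonzero. Replacing $W,W'$ by $W_+,W_+'$ costs nothing if $l=m$. Otherwise it costs at most $4(2\cdot50^{-l}+100^{-2l})\le2^{-l}$. ∎

Now assume (1). Put $c_1=\delta_0/(3s_0)$, and choose $c_2>0$ with $c_2^2\ln C_0\le c_1/2$. For $R$ above a universal constant, set
$$
l=\min\big(m,\lfloor c_2\sqrt R\rfloor\big),\qquad t_0=\frac{c_1\min(\tau,t_{\rm slow})}{l},\qquad K=P_{t_0}.
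$$
By (1), $\varrho\le e^{1-c_1R/l}$ and $\|K-\Pi\|\le c_1+\varrho\le\delta_0$. The choice of $c_2$ gives $C_0^l\varrho\le e^{1-c_1R/(2l)}$, and
$$
R/l\ge\max(R/m,\ \sqrt R/c_2).
$$
If $l<m$, then $l>c_2\sqrt R-1$ and $R/m<\sqrt R/c_2$. In all cases, the error in Lemma 4 is at most
$$
\Delta:=C_1e^{-c(\sqrt R+R/m)}
$$
with universal $c$ and $C_1$.

We have $kt_0\le\tau$. Put $t=(\tau-kt_0)/2$ and replace $a_i,b_i$ by $P_ta_i,P_t^*b_i$, which are again nonnegative and nonzero. This gives
$$
\|P_\tau-Q\|\le\Delta,\qquad Q=\sum_{i=1}^ma_i\otimes b_i,\tag{A5}
$$
with $a_i=b_i$ in the reversible case.

### A.5 A nonnegative factorization yields a pair HMM

We may assume that $R$ is large and $\Delta\le1$. For bounded $R$, Theorem 1 holds trivially with $M_i=M_i'=1/m$ and a large $C$.

**Memberships.** Put $F_i=a_i\int b_i$ and $F_i'=b_i\int a_i$, with common integral $w_i>0$. Then $Q=\sum F_i\otimes F_i'/w_i$. The functions $r=\sum F_i=Q1$ and $r'=\sum F_i'=Q^*1$ are within $\Delta$ of $1$.

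Divide $F_i$ by $\max(1,r)$ and $F_i'$ by $\max(1,r')$. For each $i$, scale down the function with the larger integral until the two integrals agree. This gives $f_i\le F_i$ and $f_i'\le F_i'$ with common integral $v_i>0$, and
$$
\sum_i(w_i-v_i)\le2\Delta,\qquad 0\le 1-\sum_iv_i\le3\Delta .
$$
Add $1-\sum f_i$ to $f_1$ and $1-\sum f_i'$ to $f_1'$. The resulting functions are memberships $M_i,M_i'$. Put $\widehat P=\sum M_i\otimes M_i'/\tilde\pi_i$, a transition operator with stationary distribution $\mu$.

The kernels of $Q$ and $\widehat P$ both dominate that of $\sum f_i\otimes f_i'/\max(w_i,\tilde\pi_i)$. The latter has total mass
$$
\sum_i\frac{v_i^2}{\max(w_i,\tilde\pi_i)}\ge\sum_i\big[v_i-(w_i-v_i)-(\tilde\pi_i-v_i)\big]\ge1-8\Delta .
$$
Their own masses are at most $1+\Delta$ and $1$. So they differ by at most $17\Delta$ in $L^1(\mu\otimes\mu)$.

**Trajectories.** Generate $h_0,\hat z_0,h_1,\hat z_1,\dots$ as follows. Draw $h_0$ from $\tilde\pi$. Given $h_k=i$, draw $\hat z_k$ from $M_i'\mu/\tilde\pi_i$. Given $\hat z_k$, choose $h_{k+1}=j$ with probability $M_j(\hat z_k)$. Then $\{\hat z_k\}$ is the stationary chain with transition operator $\widehat P$, and its cluster sequence is the pair HMM (2).

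Consider the chains that start in $\mu$, use $P_\tau$ for the first $k$ steps, and use $\widehat P$ afterwards. Those for $k$ and $k+1$ differ in one step, which starts from a $\mu$-distributed point. The later outputs depend on the endpoint of that step only through its cluster $y$ and the next hidden state $j$. The total variation distance between the two observed laws is therefore at most
$$
\frac12\sum_{y,j}\big\|(P_\tau-\widehat P)(1_{S_y}M_j)\big\|_{L^1}
\le\frac\Delta2\sum_{y,j}\|1_{S_y}M_j\|+\frac{17\Delta}2\le9\sqrt{mn}\,\Delta .
$$
Here we used $\sum_{y,j}1_{S_y}M_j=1$ and the Cauchy–Schwarz inequality. Summing over $k=0,\dots,N-1$ gives the error bound of Theorem 1, with $\varepsilon=9\Delta$.

**Eigenvalues.** In the reversible case, $M_i=M_i'$ and $\sum_i|M_i-F_i|=|r-1|$. Let $\mathbf M$ and $\mathbf a$ have columns $M_i/\sqrt{\tilde\pi_i}$ and $a_i=F_i/\sqrt{w_i}$, and put $\pi_*=\min\tilde\pi_i$. Then $\widehat P=\mathbf M\mathbf M^*$ and $Q=\mathbf a\mathbf a^*$, so $\|\mathbf M\|\le1$ and $\|\mathbf a\|\le\sqrt2$. Moreover,
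$$
\|\mathbf M-\mathbf a\|\le\frac{\Delta}{\sqrt{\pi_*}}+\sqrt2\max_i\Big|\sqrt{w_i/\tilde\pi_i}-1\Big|\le\frac{(1+\sqrt2)\Delta}{\pi_*}.
$$
Hence $\|\widehat P-P_\tau\|\le7\Delta/\pi_*$. The matrix $\widetilde T$ is similar to $\mathbf M^*\mathbf M$, so the min–max principle gives the eigenvalue bound. This proves Theorem 1. ∎

For the exact statement in Section II, apply Lemma 4 with $\varrho=0$ and $l=m$, and then the construction above with $\Delta=0$.

## Appendix B: Derivation of the lower bounds

In a pair HMM, $y_0$ and $y_1$ are independent given $h_1$. Their joint law is thus a product of two nonnegative matrices whose inner dimension is the number of hidden states. In this appendix $P=P_1$, asymptotic notation refers to $\gamma\to\infty$, and constants may depend on all other parameters.

### B.1 Transition states require pair emissions

Take $m$ wells and one transition state $\{i,j\}$ for each pair of wells. A well jumps to each adjacent transition state at rate $1/m$. A transition state jumps to each of its two wells at rate $\gamma/2$. The chain is reversible, and each transition state has probability of order $1/\gamma$.

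Testing with functions supported on the wells gives $\kappa_m<1$. The symmetrized negative generator equals $\gamma$ times the projection onto the transition states, plus $O(\sqrt\gamma)$. So $R=\kappa_{m+1}\sim\gamma$.

Let $v_1,\dots,v_m$ be the rows of the time-one transition matrix of the chain on the wells with all rates $1/(2m)$. They are linearly independent. As $\gamma\to\infty$,
$$
P(i,\cdot)\to v_i,\qquad P(\{i,j\},\cdot)\to(v_i+v_j)/2.
$$

Arrange the law of $(y_0,y_1,y_2)$ as a matrix with row index $y_1$. By reversibility, row $y$ is $\mu(y)\,P(y,\cdot)\otimes P(y,\cdot)$. The tensors $v_i\otimes v_i$ and $(v_i+v_j)\otimes(v_i+v_j)$, $i<j$, are linearly independent. So the $n$th singular value of this matrix is at least a constant times $1/\gamma$. In an ordinary HMM, $y_1$ is independent of $(y_0,y_2)$ given $h_1$, so the corresponding matrix has rank at most the number of hidden states. The entrywise $\ell^1$ norm dominates the operator norm, and statement 1 follows.

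The matrix $\mu(y)P(y,y')$ converges to a matrix of rank $m$. Its $(m+1)$th singular value is at least $e^{-R}\min_y\mu(y)$. Statements 2 and 3 follow in the same way. ∎

### B.2 Delayed transitions exclude a uniform exponential rate

Fix $\theta=\min(\zeta/20,1/10)$. We build one network for each integer $L\ge1$, using a variant of the shift graphs of Erdős and Hajnal. We will show that, for some $L$ and all large $\gamma$, every $m$-state pair HMM has 1-step error greater than $e^{-3\theta\gamma}$.

**The network.** Let $r=2L+1$, and let $D$ be a large integer depending only on $L$, fixed below. The $m$ wells are the pairs consisting of a sheet $c\in\{0,1\}$ and an $r$-subset of $\{1,\dots,D\}$. A *forward step* deletes one element of the subset and adds an element larger than its maximum. There are two kinds:

- A *direct* step deletes the smallest element and keeps the sheet.
- A *delayed* step deletes the $(L+1)$th smallest element and changes the sheet.

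These steps define the edges of an undirected graph. A *test path* consists of at most $L$ forward steps, at most one of them delayed. It has type $(p)$ if it consists of $p$ direct steps. It has type $(p,q)$ if $p$ direct steps precede the delayed step and $q$ follow it.

Among all paths with the same endpoints and the same number of delayed edges, a test path is the unique shortest one. To see this, let it have $j$ steps. Its final subset contains $j$ new elements and retains the initial maximum. Any competing path therefore has at least $j$ edges. If it has exactly $j$, it never deletes an element of the final subset and never adds an element outside it. The current maximum then always belongs to the final subset, which rules out backward steps. Finally, type $(p,q)$ deletes the initial elements in positions $1,\dots,p+q$ and $p+L+1$, which determines $p$.

**The dynamics.** Direct edges have rate $1/\gamma$ in both directions. Each delayed edge is replaced by a channel $0,1,\dots,2h$, where $h=\lfloor\theta\gamma\rfloor$ and the ends are the two wells. A well enters each adjacent channel at rate $1/\gamma$. Interior states jump at total rate $\gamma$, moving away from the midpoint with probability $4/5$ and toward it with probability $1/5$. The midpoint moves either way with probability $1/2$.

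The chain is reversible with equal probabilities on all wells, and midpoints have probability of order $\gamma^{-2}4^{-h}$. Functions supported on the wells give $\kappa_m=O(1/\gamma)$. Inside a channel, the symmetrized jump matrix is tridiagonal with zero diagonal and entries at most $2/5$. The min–max principle, applied to functions vanishing on the wells, gives $R=\kappa_{m+1}\ge\gamma/5$. Hence $n=O(R)$.

From a channel state $j\le h$, the far end is reached first with probability $(4^j-1)/(2(4^h-1))$. An excursion into a channel therefore crosses it with probability $\psi\asymp4^{-h}$. Conditioned on crossing, each jump is forward with probability at least $4/5$, and at least $2h-1$ jumps are needed. So the conditional crossing time $\sigma$ satisfies
$$
\mathbb E\sigma\le10\theta/3\le1/3,\qquad\mathbb P(\sigma\ge\theta)\to1.
$$
Every subsequential limit $d_j=\lim\mathbb E(1-\sigma)_+^j$, $j\ge1$, thus obeys
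$$
(2/3)^j\le d_j\le1,\qquad d_{j+1}\le(1-\theta)d_j.\tag{B1}
$$

Expand $P(u,v)$, for wells $u$ and $v$, according to the sequence of departures from wells, including failed excursions. Give a sequence with $j$ departures and $i$ crossings the weight $\gamma^{-j}\psi^i$. Its probability is at most its weight divided by $j!$. So $P(u,v)=O(w(u,v))$, where $w(u,v)$ is the largest weight of a sequence from $u$ to $v$, or zero if there is none.

For the endpoints of a test path, that path has weight $w(u,v)$, and every other sequence has weight at most $w(u,v)/\gamma$. Indeed, another sequence has either more departures or at least two more crossings. Integrating over the departure times gives
$$
\frac{P(u,v)}{w(u,v)}\to\frac1{p!}\ \text{ for type }(p),\qquad
\frac{P(u,v)}{w(u,v)}\to J_{p+q}:=\frac{d_{p+q+1}}{(p+q+1)!}\ \text{ for type }(p,q).\tag{B2}
$$

**Consequences of an accurate HMM.** Suppose that, for every $L$, some $m$-state pair HMM has 1-step error at most $e^{-3\theta\gamma}$ along a sequence $\gamma\to\infty$. We pass to subsequences freely. Dividing the rows of its joint law by $\mu$ gives nonnegative matrices $A,B$ of inner dimension $m$ with
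$$
P=AB+O(\gamma^24^he^{-3\theta\gamma})
$$
on all wells and midpoints. Since $16<e^3$, the remainder is $o(\gamma^{-j}4^{-h})$ for every $j$. It is negligible in all estimates below.

Rescale the hidden states so that each row of $B$ sums to one over the wells. The blocks of $A$ and $B$ on the wells then converge to stochastic matrices with product $I$, hence to permutation matrices. Label the hidden states by wells so that $A(v,v),B(v,v)\to1$. By nonnegativity, each entry of $A$ or $B$ is at most $1+o(1)$ times the corresponding entry of $P$, up to the negligible remainder.

For every test path from $u$ to $v$, the ratios $A(u,v)/w(u,v)$ and $B(u,v)/w(u,v)$ therefore have limits in $[0,1]$. Call these its *$A$-value* and *$B$-value*. Wells $k$ off the path contribute $o(w(u,v))$ to $\sum_kA(u,k)B(k,v)$. So the limit in (B2) is the sum, over all wells on the path, of the $A$-value of the initial part times the $B$-value of the final part.

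Next, consider a single direct step from $u$ to $v$ that does not use the element $D$. Both wells have a channel attached. We claim that both values of this step are at most $1-\theta/2$. Let $o$ be the midpoint of a channel at $u$, and let $\sigma'$ be the time needed to leave the channel from $o$. As above, $\mathbb E\sigma'\le1/6$ and $\mathbb P(\sigma'\ge\theta/2)\to1$. Moreover,
$$
P(o,u)=\tfrac12\mathbb P(\sigma'<1)+O(\gamma^{-1}),\qquad
P(o,v)=\tfrac1{2\gamma}\mathbb E(1-\sigma')_++O(\gamma^{-2}).
$$
Since $B(k,u)=O(1/\gamma)$ for $k\ne u$, we have $A(o,u)\sim P(o,u)$. The inequality $A(o,u)B(u,v)\le(AB)(o,v)$ now bounds the $B$-value by $1-\theta/2$. By reversibility, the transposed argument with a channel at $v$ bounds the $A$-value.

**Making the values homogeneous.** A test path is determined by its initial sheet, its type and the set of elements it uses. Color each $(r+L)$-subset of $\{1,\dots,D-1\}$ by the values of all test paths that use an initial segment of it, rounded to multiples of $1/L$. The number of colors depends only on $L$. By Ramsey's theorem [20], we can fix $D$ in advance so that there is a set of $r+2L$ elements all of whose $(r+L)$-subsets have the same color.

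Within the first $r+L$ elements of this set, the values of a test path depend, up to $1/L$, only on its initial sheet and its type. Let $L\to\infty$ along a diagonal subsequence. We obtain nonnegative $A$-values $\alpha_{c,p},A_{c,p,q}$ and $B$-values $\beta_{c,p},B_{c,p,q}$, together with numbers $d_j$ satisfying (B1), such that for all $p,q\ge0$,
$$
\sum_{i=0}^p\alpha_{c,i}\beta_{c,p-i}=\frac1{p!},\qquad
\alpha_{c,0}=\beta_{c,0}=1,\qquad\alpha_{c,1},\beta_{c,1}\le1-\frac\theta2,\tag{B3}
$$
$$
\sum_{i=0}^qA_{c,p,q-i}\,\beta_{1-c,i}+\sum_{i=0}^p\alpha_{c,i}\,B_{c,p-i,q}=J_{p+q}.\tag{B4}
$$

**The contradiction.** We first argue as in Raikov's theorem [21]. By (B3), the series $\sum_p\alpha_{c,p}x^p$ and $\sum_p\beta_{c,p}x^p$ have coefficients at most $1/p!$, and their product is $e^x$. They are thus zero-free entire functions of exponential type. Consequently
$$
\alpha_{c,p}=\frac{a_c^p}{p!},\qquad\beta_{c,p}=\frac{(1-a_c)^p}{p!},\qquad0<a_c<1.
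$$
Choose $c$ with $a_c\ge a_{1-c}$, and put $a=a_c$ and $b=1-a_{1-c}$. Then $a+b\ge1$.

Fix $k\ge1$. For $i\le q$ we have $\beta_{1-c,i}\le((q+k)/b)^k\beta_{1-c,i+k}$. Comparison with (B4) at $(p,q+k)$ shows that the first sum in (B4) is at most $((q+k)/b)^kJ_{p+q+k}$. Likewise, the second sum is at most $((p+k)/a)^kJ_{p+q+k}$. By (B1), $J_{p+q+k}\le((1-\theta)/(p+q))^kJ_{p+q}$. Since $J_{p+q}>0$,
$$
1\le(1-\theta)^k\left[\Big(\frac{q+k}{b(p+q)}\Big)^k+\Big(\frac{p+k}{a(p+q)}\Big)^k\right].
$$
Let $p,q\to\infty$ with $p/q\to a/b$. This yields $1\le2(1-\theta)^k$, which is false for large $k$.

Hence, for some $L$ and all large $\gamma$, every $m$-state pair HMM has error greater than $e^{-3\theta\gamma}\ge e^{-3\zeta R/4}$. Finally, add jumps between all wells at a common, sufficiently small rate. This makes the chain ergodic, and by continuity the error remains at least $e^{-\zeta R}$. This proves Theorem 2(b). ∎
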